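# Logarithmic Formation Error for Planar Vehicles with Any Saturation Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that corrects its place in a formation by shifting its reference must saturate the rate of the shift. We determine how much of this rate a large team needs. In a velocity-level model, $N$ planar vehicles start in formation and are subject to unknown bounded drift. They take relative measurements with errors up to $b$ on a connected undirected graph and relay time-stamped data with latency up to $h$ per hop. If the speed limit of the shift exceeds the drift bound $\delta$ by any fixed factor $\sigma\in(1,2]$, the error between neighbors can be kept at $O((b+\delta h)\log N)$. This order is optimal on paths and grids. Scalar clock-synchronization algorithms, applied to each coordinate, need $\sigma\ge\sqrt2$. Unlike in the scalar problem, the coefficient of $b\log N$ must diverge as $\sigma\to1$: on large square grids it is at least of order $(\sigma-1)^{-1/2}$. For zero margin and $b>0$, when the input set is the negative of the convex drift set, we obtain a dichotomy. The error can be kept logarithmic if the set is a polygon, and no controller keeps it bounded otherwise. The upper bound carries over to unicycles with known headings whose references do not stop.

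## I. INTRODUCTION

The relative positions in a team of automated guided vehicles (AGVs) are degraded by errors that no vehicle can detect alone, such as the drift of its odometry. These errors must be inferred from imprecise measurements between neighbors and from data that arrive late. They must then be corrected with the little speed that is left once a vehicle follows its planned trajectory.

In the *reference-shift* cascade of Bi [1], a radial saturation of the shift keeps the reference feasible for a unicycle, and tracking survives all bounded delays. Each vehicle there knows its own error in a common map. For fixed gains, the guaranteed reduction of the disagreement vanishes with the algebraic connectivity, and the simulated benefit on large sparse teams is small. This leaves open what *any* saturated coupling can achieve.

Known limits on large formations concern linear local feedback [2] or chains of double integrators [3]. The closest results come from *gradient clock synchronization* [4], which is the scalar version of our problem. There the optimal offset between neighbors is logarithmic in the network diameter [5], [6]; see [7] for a recent refinement. Running such an algorithm on each coordinate requires a parallelogram between the reflected drift set and the input set, hence a speed ratio of $\sqrt2$ for discs. The planar difficulty is real. A pursuer that locates an equally fast target only up to a bounded error falls arbitrarily far behind [8], because errors of direction cost speed. In a network, that cost could be incurred again at every length scale.

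This paper shows that in the plane it has to be paid only once. The contributions are:

1. A controller with formation error $O(\log N)$ on every connected undirected graph, for every positive saturation margin. It also covers convex sets that differ between vehicles and vary in time (Theorem 1), and it applies to the unicycle cascade of [1] (Corollary 1). The order is optimal on paths and grids (Proposition 1).
2. A characterization of the zero-margin case: with noisy measurements, bounded error is possible if and only if the saturation set is a polygon (Theorem 2).
3. A lower bound of order $b\log N/\sqrt{\sigma-1}$ on large square grids. Thus the costs of team size and of a small margin multiply (Theorem 3).
4. The weaker bound $O(\log^3N)$ for every positive margin in every dimension (Proposition 2).

The controller passes one of finitely many cones of directions down a hierarchy of clusters, in such a way that no margin is lost between levels. It then averages over random hierarchies [9], [10]. The central argument is given in Section IV and the remaining proofs in the Appendix.

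*Notation:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\mathbb B$ is the closed unit ball. A polygon is the convex hull of finitely many points and may be degenerate. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. PROBLEM FORMULATION

The vehicles $1,\dots,N$, $N\ge2$, are the nodes of a known connected undirected graph with hop distance $d(i,j)$ and diameter $D$. The tracking error $e_i\in\mathbb R^2$ is the sum of the reference shift $z_i$ and an unknown drift $\varepsilon_i$:
$$
e_i=z_i+\varepsilon_i,\qquad \dot z_i=u_i\in U_i(t),\qquad \dot\varepsilon_i=w_i\in W_i(t),\qquad z_i(0)=\varepsilon_i(0)=0. \tag{1}
$$
For each neighbor $j$, vehicle $i$ records a signal $y_{ij}$ with
$$
|y_{ij}(t)-(\varepsilon_j(t)-\varepsilon_i(t))|\le b. \tag{2}
$$
This is a relative position measurement from which the known motion has been subtracted (see Corollary 1). The signals $w_i$ and $y_{ij}$ are measurable and otherwise arbitrary. A choice of them is called a *run*. All signals vanish for $t<0$.

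*Assumption 1:* The sets $U_i(t),W_i(t)\subset V\mathbb B$ are nonempty, compact, convex and measurable in $t$. Vehicle $i$ knows them at time $t$.

*Assumption 2:* The vehicles have a common clock and relay time-stamped data. Each hop takes at most $h>0$.

A *controller* is any rule that produces measurable inputs $u_i(t)\in U_i(t)$ from the data that each vehicle $j$ has recorded up to time $t-h\,d(i,j)$. It may be nonlinear and have unlimited memory. In lower bounds we also allow $h=0$, which means centralized control without delay. The objective is to minimize the worst formation error between neighbors. Its optimal value is
$$
K^*=\inf_{\text{controllers}}\ \sup_{\text{runs}}\ \sup_{t\ge0}\ \max_{d(i,j)=1}|e_i(t)-e_j(t)|.
$$
The *radial case* is $W_i=\delta\mathbb B$, $U_i=\sigma\delta\mathbb B$ with $\delta>0$. For $\sigma<1$, two neighbors can simply be pushed apart, so $K^*=\infty$.

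A *fan* is a list of $k\ge4$ distinct unit vectors $n_1,\dots,n_k$ in cyclic order, with consecutive angles below $\pi$. Indices are taken modulo $k$, and $\Gamma_a$ is the cone generated by $n_a$ and $n_{a+1}$. The fan is *regular* if its angles are equal.

*Assumption 3:* There are a fan and measurable inputs $u_i^a(t)\in U_i(t)$, known to vehicle $i$, such that
$$
\langle n,u_i^a(t)+w\rangle\ge0\qquad\text{for all } n\in\Gamma_a,\ w\in W_i(t). \tag{3}
$$

Assumption 3 holds in each of the following cases.

(a) *Discs.* The sets are centered discs whose radii satisfy $\mu_i(t)\ge\sigma\delta_i(t)$ with $1<\sigma\le2$. Take the regular fan with $k=\lceil\pi/\sqrt{\sigma-1}\,\rceil$, so that $\cos(\pi/k)\ge1/\sigma$. Let $u_i^a$ be $\mu_i$ times the unit bisector of $\Gamma_a$.

(b) *Arbitrary sets with a margin.* Here $U_i(t)\supset-W_i(t)+\eta V\mathbb B$ with $0<\eta\le1$. Take the regular fan with $k=\lceil2\pi/\eta\rceil$, and let $u_i^a$ maximize the component along the unit bisector $\bar n$ of $\Gamma_a$. Then (3) follows from $\langle\bar n,u_i^a+w\rangle\ge\eta V$ and $|u_i^a+w|\le2V$.

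(c) *Polygons without a margin.* Here $-W_i(t)\subset P\subset U_i(t)$ for a fixed polygon $P$. Take a fan that contains the normals of a system of inequalities defining $P$. Let $u_i^a$ be the corner $c_a(P)$ of Lemma 1 below.

## III. CONTROLLER DESIGN

A *fan polygon* is a nonempty set of the form $S(g)=\{x:\langle n_a,x\rangle\le g_a\ \text{for all }a\}$ with $g\in\mathbb R^k$. Such sets are compact, and they include single points. We say that a point *maximizes* $n$ on a set if it maximizes $\langle n,\cdot\rangle$ there.

The polygon $Q=S(1,\dots,1)$ is circumscribed about the unit disc. Let $F_a$ be its edge with normal $n_a$, let $\bar q=\max_{q\in Q}|q|$, and let $\kappa>0$ be the least distance between nonadjacent edges. Put $H=2/\min|\det(n_a,n_{a'})|$, with the minimum over linearly independent pairs.

*Lemma 1:* Let $S=S(g)$ and $S'=S(g')$ be fan polygons.

(i) For each $a$, there is a unique point $c_a(S)$ that maximizes every $n\in\Gamma_a$ on $S$.

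(ii) $|c_a(S)-c_a(S')|\le H\max_{a'}|g_{a'}-g'_{a'}|$.

(iii) For $r\ge0$, the set $S+rQ$ is the fan polygon with right-hand sides $\max_{x\in S}\langle n_a,x\rangle+r$.

Part (i) is the property of the plane on which the design rests. Related intersection properties of polytopes are studied in [11]. Define
$$
\beta=b+8Vh,\qquad A=3(6H+1+\bar q)/\kappa,\qquad \beta_l=\beta\Lambda^l,\qquad R_l=A\beta_l, \tag{4}
$$
where $\Lambda$ is the least power of two with $\Lambda\ge4\bar qA$. Since $\kappa\le2\bar q$, we have $A\ge1$.

A *hierarchy* $T$ with ratio $\Lambda$ is a sequence of nested partitions of the team, at levels $0,\dots,M$. Level $0$ consists of singletons and level $M$ of the whole team. Any two vehicles in a cluster of level $l$ are at most $\Lambda^l$ hops apart. Let $l_T(i,j)$ be the first level at which $i$ and $j$ share a cluster.

*Lemma 2 (Fakcharoenphol, Rao and Talwar [10]):* For every power of two $\Lambda\ge2$, there is a probability distribution $(\pi_T)$ on finitely many hierarchies with ratio $\Lambda$ and $M\le C\ln N$ such that
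$$
\sum_T\pi_T\Lambda^{l_T(i,j)}\le C\Lambda\,d(i,j)\ln N\qquad\text{for all }i\ne j.
$$

The construction in [10] gives this for ratio $2$. Keeping only every $(\log_2\Lambda)$-th level gives the general case.

For every $T$ in this family, vehicle $i$ maintains a virtual shift $z_i^T$ with $z_i^T(0)=0$. The corresponding virtual error is $x_i=z_i^T+\varepsilon_i$. At each sampling time $t\in\{0,h,2h,\dots\}$, vehicle $i$ takes, for each $j$, a shortest path $i=j_0,\dots,j_d=j$ and forms
$$
\hat x_{ij}=\Bigl[\,\sum_{r<d}y_{j_rj_{r+1}}+z_j^T-z_i^T\Bigr](t-hd),\qquad \hat x_{ii}=0.
$$
These data have arrived by Assumption 2. The difference $x_j-x_i$ moves with speed at most $4V$. Hence, until the next sampling time,
$$
|\hat x_{ij}-(x_j-x_i)|\le\beta\,d(i,j). \tag{5}
$$

The vehicle now sets $a=1$ and performs two steps for each $l=M,\dots,1$, where $\mathcal C$ is its own cluster of level $l$.

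1. Compute the corner $\hat p=c_a(\hat S)$ of
$$
\hat S=\bigcap_{j\in\mathcal C}\bigl(\hat x_{ij}+(R_l+3\beta_l)Q\bigr).
$$
2. Let $I=\{a':\operatorname{dist}(\hat p,R_lF_{a'})\le\kappa R_l/3\}$. Replace $a$ by an index such that $I\subset\{a,a+1\}$.

Such an index exists because the edges listed in $I$ are pairwise adjacent and $k\ge4$. If $\hat S$ is empty, $a$ is left unchanged. The final index is held until the next sampling time, and
$$
\dot z_i^T=u_i^a(t),\qquad u_i=\sum_T\pi_T\,\dot z_i^T. \tag{6}
$$
Convexity gives $u_i(t)\in U_i(t)$, and sampling makes the closed loop well posed. Different vehicles need not obtain the same estimates or the same intermediate indices.

## IV. PERFORMANCE ANALYSIS

### A. Confinement on One Hierarchy

The following bound depends neither on the number of levels nor on the sizes of the clusters.

*Lemma 3:* Let Assumptions 1–3 hold and fix $T$. In every run, vehicles $i,j$ in a common cluster of level $l$ satisfy $|x_i(t)-x_j(t)|\le\beta\Lambda^{l+1}$ for all $t\ge0$.

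*Proof:* Regard the clusters, labeled by their levels, as the nodes of a rooted tree, and write $\mathcal C^+$ for the parent of $\mathcal C$. For $x=(x_1,\dots,x_N)$, let $s(x)$ be the least $s\ge0$ for which there are points $Y_{\mathcal C}$, equal to $x_i$ at the leaves, with
$$
Y_{\mathcal C^+}-Y_{\mathcal C}\in(R_l+s)Q\qquad\text{whenever $\mathcal C^+$ has level }l. \tag{7}
$$
As the value of a linear program, $s$ is piecewise affine and Lipschitz. Also $s(x(0))=0$. We show that $\dot s\le0$ at almost every time at which $0<s<\beta$. Then $s\equiv0$, and (7) gives
$$
|x_i-x_j|\le2\bar q\sum_{m=1}^lR_m\le4\bar qR_l\le\beta\Lambda^{l+1}.
$$

Fix a time at which $0<s<\beta$, both $x$ and $s(x)$ are differentiable, and the differential equations hold. Fix an optimal $Y$ and put $r_l=R_l+s\le2R_l$.

*Multipliers.* Write (7) as $k$ inequalities with optimal multipliers $\lambda_{\mathcal C,a}\ge0$. These sum to one over all $\mathcal C$ and $a$, because $s>0$. Put $\zeta_{\mathcal C}=\sum_a\lambda_{\mathcal C,a}n_a$, and put $\zeta_{\mathcal C}=0$ at the root. Stationarity in $Y$ says that, at every node other than a leaf, $\zeta_{\mathcal C}$ is the sum of the vectors of its children.

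Summing the inequalities with these multipliers gives
$$
s(x')\ge-\sum_i\langle\zeta_i,x_i'\rangle-\text{const}\qquad\text{for all }x',
$$
with equality at the current $x$. Therefore
$$
\dot s=-\sum_i\langle\zeta_i,\dot x_i\rangle .
$$
By (3), it remains to show that $\zeta_i\in\Gamma_a$ for the final index $a$ of vehicle $i$.

*Feasible sets.* Define $S_i=\{x_i\}$ at the leaves. For $\mathcal C$ of level $l\ge1$, define
$$
S_{\mathcal C}=\bigcap_{\mathcal D:\ \mathcal D^+=\mathcal C}(S_{\mathcal D}+r_lQ).
$$
These sets contain $Y_{\mathcal C}$, and they are fan polygons by Lemma 1(iii). If $\mathcal D$ has level $l-1$, then
$$
|p-x_j|\le\bar q\sum_{m=1}^{l-1}r_m\le4\bar qR_{l-1}\le\beta_l\qquad(p\in S_{\mathcal D},\ j\in\mathcal D). \tag{8}
$$

We claim that $Y_{\mathcal C}$ maximizes $\zeta_{\mathcal C}$ on $S_{\mathcal C}$. This is trivial at a leaf. Suppose it holds for the children $\mathcal D$ of $\mathcal C$. By complementary slackness, $Y_{\mathcal C}-Y_{\mathcal D}$ maximizes $\zeta_{\mathcal D}$ on $r_lQ$. Hence $Y_{\mathcal C}$ maximizes $\zeta_{\mathcal D}$ on $S_{\mathcal D}+r_lQ\supset S_{\mathcal C}$. Summing over $\mathcal D$ proves the claim.

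Any other maximizer of $\zeta_{\mathcal C}$ must attain equality in each term of this sum. Thus, for every child $\mathcal D$,
$$
p\text{ maximizes }\zeta_{\mathcal C}\text{ on }S_{\mathcal C}\ \Longrightarrow\ p\text{ maximizes }\zeta_{\mathcal D}\text{ on }S_{\mathcal D}+r_lQ. \tag{9}
$$

*Descent.* Fix a vehicle $i$. We prove by downward induction that the index $a$ with which it enters level $l$ satisfies $\zeta_{\mathcal C}\in\Gamma_a$, where $\mathcal C$ is its cluster of that level. This holds at the root, where $\zeta_{\mathcal C}=0$.

Assume it for $\mathcal C$, and let $\mathcal D$ be the child containing $i$. The point $p=c_a(S_{\mathcal C})$ maximizes $\zeta_{\mathcal C}$. By (9), $\zeta_{\mathcal D}$ is a nonnegative combination of those normals $n_{a'}$ whose inequalities for $S_{\mathcal D}+r_lQ$ are active at $p$. We show that all these indices belong to $I$.

By (8) and $s<\beta_l$, we have $S_{\mathcal C}-x_i=S(g)$ with
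$$
\Bigl|g_{a'}-\min_{j\in\mathcal C}\langle n_{a'},x_j-x_i\rangle-R_l\Bigr|\le2\beta_l .
$$
By (5), the right-hand sides $\hat g_{a'}=\min_{j\in\mathcal C}\langle n_{a'},\hat x_{ij}\rangle+R_l+3\beta_l$ of $\hat S$ then satisfy $0\le\hat g_{a'}-g_{a'}\le6\beta_l$. So $\hat S$ is nonempty, and Lemma 1(ii) gives
$$
|\hat p-(p-x_i)|\le6H\beta_l .
$$
Write $p=p'+r_lq$ with $p'\in S_{\mathcal D}$ and $q\in Q$. If inequality $a'$ is active at $p$, then $q\in F_{a'}$. By (8) and (4),
$$
|\hat p-R_lq|\le6H\beta_l+|p'-x_i|+s\bar q\le(6H+1+\bar q)\beta_l=\kappa R_l/3.
$$
Hence $a'\in I$, and $\zeta_{\mathcal D}$ lies in the cone of the updated index. At level $0$ this is the required inclusion. ∎

Each step of the descent ends with an exact inclusion in a cone. This is why errors of direction do not accumulate over the levels.

### B. Logarithmic Formation Error

**Theorem 1:** Let Assumptions 1–3 hold. In every run, the controller (6) achieves
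$$
|e_i(t)-e_j(t)|\le C\Lambda^2(b+Vh)\,d(i,j)\ln N\qquad\text{for all }i,j\text{ and }t\ge0.
$$
The constant $\Lambda$ depends only on the fan, and $\Lambda\le Ck^2$ for a regular fan. In particular, in the radial case with $1<\sigma\le2$,
$$
K^*\le C(\sigma-1)^{-2}(b+\delta h)\ln N. \tag{10}
$$

*Proof:* All virtual errors contain the same drift, so $e_i=\sum_T\pi_T(z_i^T+\varepsilon_i)$. Lemma 3 bounds $|e_i-e_j|$ by $\beta\Lambda\sum_T\pi_T\Lambda^{l_T(i,j)}$, and Lemma 2 gives the first claim.

For a regular fan, $\bar q\le\sqrt2$, $\kappa=2\tan(\pi/k)$ and $H\le2/\sin(\pi/k)\le k$. Hence $\Lambda\le Ck^2$, and case (a) of Section II gives (10). ∎

*Remark 1:* Relative measurements cannot reveal a common drift. A drift-free leader $j$ is covered by $U_j=W_j=\{0\}$. Then $e_j=0$, and Theorem 1 bounds the tracking errors as well.

Now consider unicycles with unknown slip,
$$
\dot p_i=v_i(\cos\theta_i,\sin\theta_i)^\top-w_i,\qquad\dot\theta_i=\omega_i .
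$$
Each vehicle knows its heading and its odometric position $p_i^o=p_i+\int_0^tw_i$. As in [1], the references $p_{ri}$ are unicycle trajectories with $0<v_{\min}\le v_{ri}\le v_{\max}$ and $|\dot v_{ri}|\le a_{\max}$. Their turn rates are bounded, and both the turn rates and $\dot v_{ri}$ are piecewise continuous. Fix $\rho\in(0,1)$ and $\gamma>\rho a_{\max}/((1-\rho)v_{\min})$.

*Corollary 1:* Let these vehicles start at their reference poses, let neighbors measure $p_j-p_i$ with error at most $b$, and let Assumption 2 hold. If $|w_i|\le\rho v_{ri}/\sigma$ with $1<\sigma\le2$, there is a controller under which all neighbors satisfy, at all times,
$$
|(p_i-p_j)-(p_{ri}-p_{rj})|\le\frac{C(b+\rho v_{\max}h)\ln N}{(\sigma-1)^2}+\frac{2\rho v_{\max}}\gamma .
$$

*Proof:* Put $\varepsilon_i=p_i^o-p_i$. Subtracting the measurement from $p_j^o-p_i^o$ gives (2). The odometry needed for $\hat x_{ij}$ is $h\,d(i,j)$ old and has therefore arrived. Apply (6) with $U_i(t)=\rho v_{ri}(t)\mathbb B$, and smooth the shift by the filter of [1]:
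$$
\dot{\bar z}_i=\nu_i,\qquad\dot\nu_i=\gamma(u_i-\nu_i),\qquad\bar z_i(0)=\nu_i(0)=0 .
$$
Then $|\bar z_i-z_i|=|\nu_i|/\gamma\le\rho v_{\max}/\gamma$.

By [1, Lemma 1], whose bounds use only $|u_i|\le\rho v_{ri}$, the curve $p_{ri}-\bar z_i$ is a unicycle trajectory with speed bounded away from zero. The odometric pose obeys the unperturbed unicycle equations. Under the tracking law of [1], its Lyapunov function starts at zero and does not increase [1, Theorem 1(i)]. Hence $p_i^o=p_{ri}-\bar z_i$, so that $p_{ri}-p_i=e_i+\bar z_i-z_i$. Theorem 1 completes the proof. ∎

### C. Limits for All Controllers

The logarithm is necessary by the scalar argument of [4], [5], [12], which we restate for the present model.

*Proposition 1:* Let $U_i=U$ and $W_i=W$ be constant. If $W$ contains a segment of length $2\delta>0$ and $\operatorname{diam}U\le4\delta$, then
$$
K^*\ge\tfrac14\max\{b,\delta h\}\,(\lfloor\log_4D\rfloor-1).
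$$

Consequently, in the radial case with fixed $\sigma\in(1,2]$,
$$
K^*=\Theta\bigl((b+\delta h)\log N\bigr)
$$
on paths, grids and all other families in which $D$ is at least a fixed positive power of $N$.

The next two results have no scalar counterpart. On a line, every compact convex set is a segment, and case (c) of Section II applies without any margin.

**Theorem 2:** Let $b>0$, and let $W_i=W$ and $U_i=-W$ for a nonempty compact convex set $W\subset\mathbb R^2$. On every connected graph with $N\ge2$:

(i) If $W$ is a polygon, then $K^*\le C_W(b+Vh)\ln N$, where $C_W$ depends only on $W$.

(ii) Otherwise $K^*=\infty$, even for $h=0$.

For a disc, (ii) is the escape phenomenon of [8]. Thus, in the radial case with $b>0$, the threshold $\sigma=1$ separates unbounded error for two vehicles from logarithmic error for teams of every size.

**Theorem 3:** Consider the radial case with $1<\sigma\le2$ on the square grid $\{0,\dots,L\}^2$, where $L\ge\max\{8,(\sigma-1)^{-2}\}$. Even for $h=0$,
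$$
K^*\ge\frac{c\,b\ln N}{\sqrt{\sigma-1}} .
$$

In the proof, the drift pushes the vehicles outward from a center that performs a random walk. The next step of the walk is anticipated by a small tangential push, which the measurement errors hide. The formation error is tested against a density that concentrates as the walk proceeds, a device reminiscent of stochastic localization [13].

### D. Higher Dimensions

Lemma 1(i) is specific to the plane. In other dimensions, a potential argument in the style of Blackwell [14] can replace Lemma 3, at the price of two logarithms.

*Proposition 2:* Consider (1) and (2) in any dimension, under Assumptions 1 and 2. If $U_i(t)\supset-W_i(t)+\eta V\mathbb B$ with $0<\eta\le1$, then
$$
K^*\le C\eta^{-1}(b+Vh)\ln^3N,
$$
with $C$ independent of the dimension.

## V. CONCLUSIONS

For planar vehicles commanded at the velocity level, any fixed margin between the saturation of the reference shift and the drift suffices for a formation error logarithmic in the team size. This holds despite bounded measurement errors and per-hop delays. Without a margin, the shape of the saturation set decides between logarithmic and unbounded error.

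The dependence on the margin is not settled: the exponent of $1/(\sigma-1)$ in the worst-case coefficient of $b\log N$ lies between $1/2$ and $2$. It is also open whether $\log N$ can be replaced by $\log D$ on all graphs, and whether a single logarithm suffices in three dimensions. The controller runs many hierarchies in parallel, its constants are large, and it has not been simulated.

## APPENDIX

### A. Proof of Lemma 1

(i) Let $p$ maximize $\bar n=n_a+n_{a+1}$ on $S$. Then $\bar n$ is a nonnegative combination of linearly independent normals active at $p$. It is not a positive multiple of any one normal, so it lies in the interior of a cone generated by two active normals. Neither of them lies in the interior of $\Gamma_a$, so this cone contains $\Gamma_a$. Thus $p$ maximizes every vector of $\Gamma_a$. It is determined by the two maximal values for $n_a$ and $n_{a+1}$.

(ii) Put $g_t=(1-t)g+tg'$ for $t\in[0,1]$. The set $S(g_t)$ is nonempty by convexity. By linear programming duality, the two maximal values are continuous in $t$, and hence so is $c_a(S(g_t))$. By the proof of (i), for each $t$ this point is the intersection of two nonparallel constraint lines. There are finitely many such intersections. Each is affine in $t$, with speed at most $H\max_{a'}|g_{a'}-g'_{a'}|$. A continuous selection from them obeys the same speed bound.

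(iii) By (i), the support functions of $S$ and $Q$ are linear on every $\Gamma_a$, and so is that of $S+rQ$. The support inequalities for $n_1,\dots,n_k$ therefore imply those for all directions. ∎

### B. Proof of Proposition 1

Let $w_0\pm\delta\xi\in W$ with $|\xi|=1$. Define the slope of a shortest path from $p$ to $q$ as $\langle\xi,e_q-e_p\rangle/d(p,q)$. At time $0$, a shortest path of length $4^{\lfloor\log_4D\rfloor}$ has slope $0$.

Suppose that at time $t$ of some run, a shortest path of length $4\ell$ has slope at least $g$, where $\ell\ge4$ is a power of $4$. Put $\tau=\max\{b/\delta,h\}\,\ell/4$. First continue the run with all $w_i=w_0$ and exact measurements. At time $t+\tau$, the slope is at least $g-\delta\tau/\ell$. One of the four quarters of the path, say from $p$ to $q$, has at least this slope.

Now continue from $t$ instead with $w_i=w_0+\delta\psi_i\xi$, where $\psi_i$ is $4d(p,i)/\ell-2$ clipped to $[-1,1]$. There are two cases.

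- If $b\ge\delta h$, the drift differences on edges change by at most $4\delta\tau/\ell=b$. The measurements of the first continuation can therefore be reused.
- If $b<\delta h$, use exact measurements. They change only at vehicles at least $\ell/4$ hops from both $p$ and $q$.

In both cases, $u_p$ and $u_q$ are unchanged before $t+\tau$. The slope from $p$ to $q$ thus increases by $2\delta\tau/\ell$, to at least $g+\frac14\max\{b,\delta h\}$. Repeat this step $\lfloor\log_4D\rfloor-1$ times. Some edge of the last path has at least the slope of that path. ∎

### C. Proof of Theorem 2

Part (i) is Theorem 1 in case (c). For (ii), suppose that some controller keeps $X=e_1-e_2$ in $K\mathbb B$, where $1$ and $2$ are neighbors. Put $Z=W-W$ and $\alpha(\theta)=(1,\theta)$. Define the convex functions
$$
\psi(\theta)=\max_{v\in Z}\langle\alpha(\theta),v\rangle,\qquad f(\theta)=\sup_{\text{runs},\,t}\langle\alpha(\theta),X(t)\rangle .
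$$
The function $f$ is $K$-Lipschitz. Since $W$ is not a polygon, we can rotate the coordinates so that its support function at $\alpha(\theta)$ does not consist of finitely many affine pieces on $(-1,1)$. As $\psi$ is this function plus a convex one, the measure $\nu=\psi''$ has infinite support in $(-1,1)$.

*Choice of intervals.* Every open interval of positive $\nu$-mass contains an interval $[\theta-r,\theta+r]$ with
$$
0<\nu_0:=\nu[\theta-r,\theta+r]\le4\,\nu[\theta-r/2,\theta+r/2]. \tag{11}
$$
Indeed, repeatedly halve a compact subinterval of positive mass, keeping the heavier closed half. This gives a point $\theta$ at which $\nu[\theta-r,\theta+r]/r$ stays bounded away from zero as $r\to0$. If (11) failed for all small $r$, this mass would be $O(r^2)$. Hence $(-1,1)$ contains arbitrarily many disjoint intervals satisfying (11).

*Gain on one interval.* Let $v_\pm$ maximize $\alpha(\theta\pm r)$ on $Z$. Their second coordinates are subgradients of $\psi$ at $\theta\pm r$, so they differ by at most $\nu_0$. Moreover,
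$$
\langle\alpha(\theta-r),v_+-v_-\rangle\le0\le\langle\alpha(\theta+r),v_+-v_-\rangle .
$$
Thus $v_+-v_-$ is orthogonal to some $\alpha(\theta')$ with $|\theta'|<1$, and $|v_+-v_-|\le\sqrt2\,\nu_0$.

Write $v_\pm=w_\pm-w'_\pm$ with $w_\pm,w_\pm'\in W$. Continue any run from any time $t$ in two ways, for a duration $\tau=b/\nu_0$. Vehicle $1$ drifts with velocity $w_\pm$ and all others with $w_\pm'$. In both continuations, let the measurements report the mean of the two true values. Their error is at most $\tau|v_+-v_-|/2\le b$.

The inputs coincide in the two continuations, and $u_1-u_2\in Z=-Z$. Hence $\langle\alpha(\theta),u_1-u_2\rangle\ge-\psi(\theta)$. Testing the two final states against $\alpha(\theta\pm r)$ and adding gives
$$
f(\theta+r)+f(\theta-r)\ge2\langle\alpha(\theta),X(t)\rangle+\tau\bigl[\psi(\theta+r)+\psi(\theta-r)-2\psi(\theta)\bigr].
$$
The bracket equals $\int\max\{r-|\theta'-\theta|,0\}\,d\nu(\theta')$, which is at least $r\nu_0/8$ by (11). Taking the supremum over runs and $t$, we obtain
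$$
f(\theta+r)+f(\theta-r)-2f(\theta)\ge br/8 .
$$
So the slope of $f$ increases by at least $b/8$ across each of arbitrarily many disjoint intervals. This contradicts the Lipschitz bound. ∎

### D. Proof of Theorem 3

We may assume $b>0$. Put $\varphi=\sqrt{\sigma-1}$ and $\chi(t)=\max\{1-|t|/4,0\}$. For $\xi\in\mathbb R^2$, let
$$
G(\xi)=C_0^{-1}\chi(\xi_1)\chi(\xi_2)\,\xi_2\,(-\xi_2,\xi_1).
$$
Here $C_0\ge1$ is an absolute constant such that $|G|\le1$ and $G$ is $1$-Lipschitz. Note that $G(\xi)\perp\xi$. Put $C_1=(32C_0)^2$. If $\varphi^2>1/(512C_1)$, the claim follows from Proposition 1 with $D=2L\ge16$. Assume the opposite.

*A random test.* Fix a controller that guarantees the error $K$. Let $X_1,\dots,X_L$ be independent and uniform on $\{-1,1\}^2$, and define the random vehicle
$$
P=\tfrac12\sum_{r=1}^L\bigl(X_r+(1,1)\bigr).
$$
We construct a run that depends only on $X_1,\dots,X_{L-1}$, and study
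$$
J(t)=\mathbb E\langle X_L,e_P(t)\rangle .
$$
Averaging the first term of the inner product over the first coordinate of $X_L$ gives half an error difference across a horizontal edge. The second term gives the same for a vertical edge. Hence $J(t)\le K$. Also $J(0)=0$.

*Stages.* The run uses the variables $X_r$ in consecutive blocks, one per stage. Suppose that $m\ge\varphi^{-2}$ variables are unused. The next block has length $j$, the least odd integer with $j\ge C_1\varphi^2m$. Then
$$
j\le2C_1\varphi^2m\le m/256 .
$$
Let $B$ be the sum of the block, and let $S$ be the sum of all $m$ unused variables, including the block. Put $\xi=S/\sqrt m$ and $\epsilon=\operatorname{sign}B_1$.

Given the earlier blocks, $\xi$ is an affine function of $P$. Denote its value at vehicle $i$ by $\xi(i)$. Neighboring values differ by $2/\sqrt m$. For a duration $\tau=b\sqrt m/(2\delta\varphi)$, apply
$$
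w_i=\delta\Bigl[\sqrt{1-\varphi^2|G(\xi(i))|^2}\ \frac{\xi(i)}{|\xi(i)|}+\epsilon\,\varphi\,G(\xi(i))\Bigr],
$$
with the first term read as zero where $\xi(i)=0$. Then $|w_i|\le\delta$.

Let the measurements omit the drift caused by the second term during the current stage. Their error is at most $2\delta\varphi\tau/\sqrt m=b$. The inputs during the stage then depend only on the earlier blocks. We condition on those blocks in the following computation.

*Gain in one stage.* Exchangeability gives $\mathbb E[X_L\mid S]=S/m$. Since $\mathbb E|S|\le\sqrt{2m}$, the inputs and the first term of $w$ together contribute to $\dot J$ at least
$$
\delta(1-\varphi^2-\sigma)\,\mathbb E|S|/m\ \ge\ -3\delta\varphi^2/\sqrt m. \tag{12}
$$
Likewise $\mathbb E[X_L\mid S,B]=(S-B)/(m-j)$. Because $G(\xi)\perp S$, the second term contributes $-\delta\varphi\,\mathbb E[\epsilon\langle B,G(\xi)\rangle]/(m-j)$. The two coordinates are independent, and $\mathbb E[B_2\mid\xi_2]=j\xi_2/\sqrt m$. Therefore
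$$
-C_0\,\mathbb E[\epsilon\langle B,G(\xi)\rangle]=\mathbb E[\chi(\xi_2)\xi_2^2]\Bigl(\mathbb E[|B_1|\chi(\xi_1)]-\frac j{\sqrt m}\,\mathbb E[\epsilon\,\xi_1\chi(\xi_1)]\Bigr).
$$

A normalized sum of independent signs has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, its first absolute moment is at least $1/\sqrt3$ and its third is at most $\sqrt3$. With $\chi(t)\ge1-|t|/4$, this gives
$$
\mathbb E[\chi(\xi_2)\xi_2^2]\ge1-\frac{\sqrt3}4\ge\frac12,\qquad
\mathbb E[|B_1|\chi(\xi_1)]\ge\Bigl(\frac1{\sqrt3}-\frac14\Bigr)\sqrt j .
$$
The subtracted term is at most $j/\sqrt m\le\sqrt j/16$. The product is thus at least $\sqrt j/8$, and the second term of $w$ contributes at least
$$
\frac{\delta\varphi\sqrt j}{8C_0m}\ge\frac{4\delta\varphi^2}{\sqrt m}.
$$
Together with (12), the stage increases $J$ by at least $\tau\delta\varphi^2/\sqrt m=b\varphi/2$.

*Number of stages.* Each stage leaves at least a fraction $1-2C_1\varphi^2\ge\exp(-4C_1\varphi^2)$ of the unused variables. So at least $\ln(L\varphi^2)/(4C_1\varphi^2)$ stages take place before $m<\varphi^{-2}$. No block contains $X_L$. Since $L\ge\varphi^{-4}$,
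$$
K\ge\frac{b\ln(L\varphi^2)}{8C_1\varphi}\ge\frac{b\ln L}{16C_1\varphi}.
$$
As $N=(L+1)^2$, the theorem follows. ∎

### E. Proof of Proposition 2

Use Lemma 2 with ratio $2$, together with the virtual errors and estimates of Section III. Fix $T$. For $i\ne1$, let $l(i)$ be the first level at which $i$ is not the smallest index in its cluster, and let $i^+$ be that smallest index. The links $i\to i^+$ form a tree with root $1$. Their levels increase toward the root, so the depth is at most $M$.

Put $\varphi=\eta/(36M)$, $r_i=\beta2^{l(i)}/\varphi$ and $\xi_i=(x_i-x_{i^+})/r_i$, and define
$$
\Phi=\sum_{i\ne1}r_i\cosh|\xi_i|,\qquad\Psi=\sum_{i\ne1}\cosh|\xi_i| .
$$
Let $f_i$ be the gradient of $\cosh|\cdot|$ at $\xi_i$, and let $f_1=0$. The gradient of $\Phi$ with respect to $x_i$ is
$$
\alpha_i=f_i-\sum_{j:\,j^+=i}f_j .
$$
Each $f_i$ is the sum of the $\alpha_j$ over the subtree of $i$. Hence
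$$
M\sum_i|\alpha_i|\ge\sum_i|f_i|\ge\Psi-N .
$$

By (5), both $i$ and $i^+$ know $\xi_i$ up to an error $\varphi$. The Hessian of $\cosh|\xi|$ has norm at most $\cosh|\xi|$, so both know $f_i$ up to $3\varphi\cosh|\xi_i|$. The resulting estimates $\hat\alpha_i$ satisfy $\sum_i|\hat\alpha_i-\alpha_i|\le6\varphi\Psi$.

Let $\dot z_i^T$ be a measurable minimizer of $\langle\hat\alpha_i,\cdot\rangle$ on $U_i(t)$. Then $\langle\hat\alpha_i,\dot x_i\rangle\le-\eta V|\hat\alpha_i|$ and $|\dot x_i|\le2V$. Almost everywhere,
$$
\dot\Phi\le-\eta V\sum_i|\alpha_i|+18\varphi V\Psi\le\frac{\eta V}M\Bigl(N-\frac\Psi2\Bigr).
$$
Thus $\Phi$ never exceeds $2N\max_ir_i$. It follows that $\cosh|\xi_i|\le2^{M+1}N$, and hence $|\xi_i|\le C\ln N$.

Each vehicle in a cluster of level $l$ is joined to the smallest index of that cluster by links of distinct levels at most $l$. Therefore
$$
|x_i-x_j|\le C\beta\,2^{l_T(i,j)}\varphi^{-1}\ln N .
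$$
Averaging as in (6) and using Lemma 2 proves the claim. ∎
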